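\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\rr}{\mathcal{R}}
\newcommand{\xx}{\mathcal{X}}
\newcommand{\yy}{\mathcal{Y}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\ga}{\gamma}
\newcommand{\eps}{\epsilon}
\newcommand{\h}[1]{\widehat{#1}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{lem}{Lemma}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}

\title{\bf Multiclass learning with separation: \\ exponential rates with no hard margin \\ and no uniform approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

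\begin{document}
\maketitle

\begin{abstract}
We ask what is needed for a convex multiclass method to converge exponentially fast. If a kernel estimator is refitted once on its own predicted labels, then separation of the Bayes classes is enough, with no hard margin, smoothness or minimal mass. For the square loss the exponent is optimal up to an absolute constant, and it does not depend on the number of classes or on the regularization of the first fit. Without the refit, exponential rates can fail for every choice of the regularization. For inputs with a compactly supported density, separation is also necessary for every translation equivariant method.
\end{abstract}

\section{Introduction}

The test error of a classifier can vanish much faster than the surrogate loss used to train it. In the extreme case it is exponentially small in the sample size $n$. The usual explanation has two ingredients. One is a \emph{hard margin}: the most likely class beats all others by some $\de>0$. The other is convergence of the estimator in the supremum norm. Since classifiers are trained by minimizing an average, it is natural to ask whether these two worst-case requirements are needed.

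The mechanism goes back to \cite{KB,AT}. It was extended to stochastic gradient methods in \cite{PRB,NS} and to structured prediction in \cite{CRB}. Vigogna, Meanti, De Vito and Rosasco \cite{VMDR} gave a general multiclass version, which is our starting point. They assume a hard margin, that the surrogate minimizer $f_\ell$ is bounded and is the uniform limit of its regularized versions $f_\la$, and that the estimator concentrates uniformly around $f_\la$. For small $\la$, they state the bound $\exp(-n\de^2\la/b^2)$ for the square loss, where $b$ is the concentration constant, and a similar bound for margin losses.

The closest later result is by Cabannes and Vigogna \cite{CV}, who dispense with the hard margin for the binary hinge loss. They use a polynomial low-noise condition, a minimal mass condition and a source condition, and verify the last one for separated classes and the Laplace kernel. Neural networks are considered in \cite{TZZ}. For nearest neighbors, a hard margin and H\"older smoothness of order $\upsilon$ in dimension $d$ give an exponent of order $n\de^{2+d/\upsilon}$ \cite{CD,YSL}. On a compact set, separated classes can be learned exponentially fast by voting on a fine partition (see \cite{Rig} for voting on clusters). The exponent is then governed by the mass of the cells, which is typically exponentially small in $d$.

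This paper has a positive and a negative part. In the first, we add one convex step to the kernel estimators of \cite{VMDR}: the sample is relabeled with the predicted classes and fitted again, with a parameter $\mu$. If the Bayes classes are separated by a function in the kernel space, then for the square loss and every small $\mu$ we obtain the bound
$$
 4\exp(-n\de^2\mu/1024),
$$
simultaneously for all $\la$ between a multiple of $1/n$ and a constant. Here $\de$ is only a quantile of the gap between the two largest class probabilities. How small $\mu$ must be depends on the input distribution and the Bayes rule, but not on the label noise. The other calibrated convex losses in common use also give an exponent free of $\la$, even when they have no minimizer. For kernel methods, our hypotheses are strictly weaker than those of \cite{VMDR}. In the second part, we show that the exponent $n\de^2\mu$, the separation and the extra step are each unavoidable.

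Refitting on predicted labels is not a new idea. It was used in \cite{USB} to turn an accurate predictor into a simple one, and shown in \cite{Das} to help a linear classifier in a Gaussian-type mixture with flipped labels. What we add is that it converts accuracy on average into exact recovery of the Bayes rule, under general noise. Our counterexample for the estimator without refit is in the spirit of \cite{LS}, but concerns a universal kernel.

Section~\ref{sec:setting} describes the problem and the estimator. Section~\ref{sec:analysis} studies the refit and proves the exponential rates. Section~\ref{sec:lower} contains the three lower bounds, and Section~\ref{sec:conclusions} some closing comments.

\paragraph{Notation.}
Euclidean norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the Frobenius norm $\|\cdot\|_F$. We set $t_+=\max\{t,0\}$. For a function $G$ of one observation, $PG$ is its mean and $P_nG$ its sample average. All suprema are over families indexed continuously by a separable space, and are thus measurable.

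\section{Setting}\label{sec:setting}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\xx\times\yy$, with $\xx\subset\R^d$ and $|\yy|=T\ge2$. Write $\rho(y\mid x)$ for the class probabilities, $\rr(c)=\P\{c(X)\ne Y\}$ for the risk, $c_*$ for the Bayes rule and $\rr_*=\rr(c_*)$. The \emph{gap} is
$$
 \ga(x)=\rho(c_*(x)\mid x)-\max_{y\ne c_*(x)}\rho(y\mid x).
$$
We always assume that the Bayes class is unique, that is, $\ga(X)>0$ almost surely.

As in \cite{MPRS,VMDR}, the classes are the unit vectors at the vertices of a regular simplex centered at the origin of $\R^{T-1}$. The decoder is $D(w)=\argmax_y\langle w,y\rangle$, with a fixed rule for ties. The edges of the simplex have length $2\sigma$, where $\sigma^2=T/(2T-2)\in(1/2,1]$. We use the signed margin
$$
 M_y(w)=\frac1{2\sigma}\min_{y'\ne y}\langle w,y-y'\rangle .
$$
It is concave and $1$-Lipschitz, and $M_y(w)>0$ implies $D(w)=y$. The regression function $\eta(x)=\E[Y\mid X=x]$ satisfies $\langle\eta(x),y-y'\rangle=2\sigma^2(\rho(y\mid x)-\rho(y'\mid x))$, hence
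\begin{equation}\label{eq:eta}
 M_{c_*(x)}(\eta(x))=\sigma\ga(x).
\end{equation}

Let $K$ be a measurable kernel with $K(x,x)\le1$ and a separable reproducing kernel Hilbert space (RKHS), and put $K_x=K(\cdot,x)$. Let $\hh$ be the Hilbert space of $\R^{T-1}$-valued functions with coordinates in this RKHS, so that $\|f(x)\|\le\|f\|_\hh$. We call $K$ \emph{universal} if its RKHS is dense in $C_0(\R^d)$. The Gaussian and Laplace kernels are examples.

A \emph{loss} is a function $\ell:\R^{T-1}\times\yy\to[0,\infty)$, convex in its first argument, such that $\ell_L=\min\{\ell,L\}$ is Lipschitz for every $L>0$. This includes the square loss $\|w-y\|^2$, all margin losses $\phi(\langle w,y\rangle)$ with $\phi\ge0$ convex, and all nonnegative Lipschitz convex losses. We put $\rr_\ell(f)=\E\ell(f(X),Y)$ and $\ell_0=\max_y\ell(0,y)$. The first fit is the usual one,
$$
 \h f_\la=\argmin_{f\in\hh}\ \frac1n\sum_{i=1}^n\ell(f(X_i),Y_i)+\la\|f\|_\hh^2 .
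$$

For the second fit, let $d_y(w)$ be the distance from $w$ to the closed convex set $\{M_y\ge1\}$, so that $M_y\ge1-d_y$. Define
$$
 \psi(w,y)=\begin{cases} d_y(w)^2 & \text{if } d_y(w)\le1,\\ 2d_y(w)-1 & \text{otherwise.}\end{cases}
$$
This function is convex, continuously differentiable and $2$-Lipschitz in $w$. For $T=2$ it is the modified Huber loss of \cite{Zhang}. The \emph{refitted estimator} is
\begin{equation}\label{eq:refit}
 \h g_{\la,\mu}=\argmin_{g\in\hh}\ \frac1n\sum_{i=1}^n\psi(g(X_i),\h Y_i)+\mu\|g\|_\hh^2,
 \qquad \h Y_i=D\h f_\la(X_i),
\end{equation}
and our classifier is $D\h g_{\la,\mu}$. Both fits use the same sample.

\section{Analysis}\label{sec:analysis}

We first show that separation removes the bias of the second fit. Next we prove that this fit tolerates a fixed fraction of wrong labels, wherever they fall. It then remains to count the mistakes of the first fit, which requires no uniform estimate.

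\subsection{Bias-variance for refitted classifiers}

If the first fit made no mistakes, the population version of \eqref{eq:refit} would be
$$
 g_\mu=\argmin_{g\in\hh}\ \Psi(g)+\mu\|g\|_\hh^2,\qquad \Psi(g)=\E\psi(g(X),c_*(X)).
$$
Accordingly, we write
$$
 \rr(D\h g_{\la,\mu})-\rr_*=\big[\rr(D\h g_{\la,\mu})-\rr(Dg_\mu)\big]+\big[\rr(Dg_\mu)-\rr_*\big].
$$
The observation that the second term can be exactly zero is taken from \cite{VMDR}. The difference here is that $g_\mu$ depends only on $c_*$ and the law of $X$. We call $\mu\in(0,1]$ \emph{admissible} if
$$
 d_{c_*(X)}(g_\mu(X))\le1/2\quad\text{almost surely}.
$$
In that case $M_{c_*(X)}(g_\mu(X))\ge1/2$, and there is no bias.

\subsection{Margin conditions}

Our margin condition is geometric, and says nothing about the size or regularity of the noise.
\begin{itemize}
\item[(S)] There is $g\in\hh$ such that $M_{c_*(X)}(g(X))\ge1$ almost surely.
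\end{itemize}

\begin{lem}\label{lem:adm}
If (S) holds, then every sufficiently small $\mu$ is admissible. Conversely, (S) holds if some $\mu$ is admissible.
\end{lem}
\begin{proof}
Under (S), the closed convex set $\{\Psi=0\}$ is nonempty. Let $g_*$ be its element of least norm. Comparing $g_\mu$ with $g_*$ gives $\|g_\mu\|_\hh\le\|g_*\|_\hh$ and $\Psi(g_\mu)\le\mu\|g_*\|_\hh^2$. Both $\Psi$ and the norm are weakly lower semicontinuous, so every weak limit point of $g_\mu$ as $\mu\to0$ equals $g_*$. Together with the norm bound, this gives $\|g_\mu-g_*\|_\hh\to0$. As soon as this distance is at most $1/2$, $\mu$ is admissible. For the converse, take $g=2g_\mu$.
\end{proof}

In place of a hard margin, we use any $\de\in(0,1]$ such that
\begin{equation}\label{eq:delta}
 \P\{\ga(X)<\de\}\le\mu/64 .
\end{equation}
Such a $\de$ always exists, and a hard margin is a valid choice when there is one. By Chernoff's bound,
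\begin{equation}\label{eq:lowgap}
 \P\big\{\#\{i:\ga(X_i)<\de\}>n\mu/32\big\}\le e^{-n\mu/192}.
\end{equation}

To state the conditions on the first fit, consider the inner risk and its infima
$$
 \Phi(x,w)=\sum_{y}\rho(y\mid x)\ell(w,y),\qquad \Phi_*(x)=\inf_w\Phi(x,w),\qquad \Phi_-(x)=\inf_{M_{c_*(x)}(w)\le0}\Phi(x,w).
$$
Note that $\Phi_*\le\Phi_-\le\ell_0$. We will use the following conditions in different combinations.
\begin{itemize}
\item[(A)] $\inf_{f\in\hh}\rr_\ell(f)=\E\Phi_*(X)$.
\item[(B)] $\rr_\ell$ has a minimizer $f_\ell$ among measurable functions, which is the almost sure limit of a sequence in $\hh$ that is bounded in $L^\infty$.
\item[(C)] $\Phi_-(X)>\Phi_*(X)$ almost surely.
\end{itemize}
Condition (B) implies (A). Condition (C) is classification calibration \cite{BJM,TB} at the distribution at hand. It always holds for the square and softmax losses. By convexity, it also holds whenever $\Phi(x,\cdot)$ has a unique minimizer and $M_{c_*(x)}$ is positive there.

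In \cite{VMDR}, $f_\ell$ is bounded, has margin bounded away from zero, and is the uniform limit of $f_\la$. So when $f_\la\in\hh$, their hypotheses imply all of (S), (A), (B), (C). For universal kernels, much less is needed.

\begin{lem}\label{lem:univ}
Let $K$ be universal. Then (A) holds, and (B) holds whenever $\rr_\ell$ has a bounded minimizer, in particular for the square loss. Let $S_y$ be the support of the law of $X$ restricted to $\{c_*=y\}$. If the sets $S_y$ are compact and disjoint, then (S) holds.
\end{lem}
\begin{proof}
By Lusin's theorem and universality, every bounded measurable function is the almost sure limit of a uniformly bounded sequence in $\hh$. This gives (B). Let $(w_j)$ be dense in $\R^{T-1}$. Then $\min_{j\le N}\Phi(X,w_j)$ is the inner risk of a bounded measurable function, and it decreases to $\Phi_*(X)$. Dominated convergence gives (A). Finally, $M_y(y)=\sigma$. To get (S), approximate within distance $1$ a compactly supported continuous function equal to $2y/\sigma$ on each $S_y$.
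\end{proof}

\subsection{Stability under mislabeling}

We need a relative deviation bound, obtained by a standard weighting device (see \cite{MN}).

\begin{lem}\label{lem:ratio}
Consider a family of functions $G$, each with values in an interval of length $1$ and with variance at most $Vb(G)$, where $b(G)\ge0$ and $V\ge2$. Let $\tau>0$ satisfy $\E\sup_G((P-P_n)G)_+\le\tau/4$. Then, with probability at least $1-e^{-n\tau/(3V)}$,
$$
 (P-P_n)G<\tau+b(G)\quad\text{for all } G.
$$
\end{lem}
\begin{proof}
Let $W$ be the supremum of the sample averages of centered functions that are bounded by $1$ and have variance at most $v$. Bousquet's inequality \cite{Bou} states that
$$
 W\le\E W+\sqrt{2t(v+2\E W)/n}+t/(3n)
$$
with probability at least $1-e^{-t}$. Apply it to the functions $\frac{\tau}{\tau+b(G)}(PG-G)$, for which $v=V\tau/4$ and $\E W\le\tau/4$. With $t=n\tau/(3V)$ we get $W\le(1/4+1/\sqrt3+1/18)\tau<\tau$.
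\end{proof}

\begin{prop}\label{prop:stab}
Let $\mu$ be admissible and $n\ge(64/\mu)^2$. With probability at least $1-e^{-n\mu/54}$ over $X_1,\dots,X_n$, the following holds. For every choice of labels $\h Y_i$ such that
\begin{equation}\label{eq:few}
 \#\{i:\h Y_i\ne c_*(X_i)\}\le n\mu/16,
\end{equation}
the minimizer $\h g$ of the objective in \eqref{eq:refit} satisfies $D\h g=c_*$ almost surely.
\end{prop}
\begin{proof}
Let $h(x)=d_{c_*(x)}(g_\mu(x))$, which is at most $1/2$ almost surely. Let $s(x)$ be the gradient of $d_{c_*(x)}$ at $g_\mu(x)$ if $h(x)>0$, and $s(x)=0$ otherwise. For $\|u\|_\hh\le1/2$, put
$$
 t_u=\langle s,u\rangle\in[-\tfrac12,\tfrac12],\qquad Z_u=(h+t_u)_+^2-h^2\in[-\tfrac14,\tfrac34],\qquad B_u=Z_u-2ht_u .
$$
With $e=\max\{t_u,-h\}$, we have $Z_u=e(e+2h)$ and $B_u=e^2+2h(e-t_u)\ge e^2$. Since $|e+2h|\le3/2$, it follows that $Z_u^2\le\frac94B_u$.

The map $t\mapsto(h+t)_+^2$ is $2$-Lipschitz on $[-\frac12,\frac12]$. Moreover, $t_u(x)$ is the inner product of $u$ with an element of $\hh$ of norm at most $1$, and $Z_0=0$. Symmetrization and contraction thus give
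$$
 \E\sup_u((P-P_n)Z_u)_+\le2/\sqrt n\le\mu/32 .
$$
By Lemma~\ref{lem:ratio} with $\tau=\mu/8$ and $V=9/4$, with the stated probability we have
\begin{equation}\label{eq:good}
 (P-P_n)Z_u<\mu/8+PB_u\quad\text{for all }\|u\|_\hh\le1/2 .
\end{equation}

Let $J$ be the objective in \eqref{eq:refit} with labels $c_*(X_i)$, and $\h J$ the one with labels $\h Y_i$. The distance function is convex and $1$-Lipschitz, so $(h+t_u)_+\le d_{c_*}(g_\mu+u)\le1$. Also, optimality of $g_\mu$ gives $\mu\langle g_\mu,u\rangle_\hh=-P(ht_u)$. Hence, for $\|u\|_\hh=1/2$,
$$
 J(g_\mu+u)-J(g_\mu)\ge P_nZ_u-2P(ht_u)+\frac\mu4=(P_n-P)Z_u+PB_u+\frac\mu4>\frac\mu8
$$
by \eqref{eq:good}. As $\psi$ is $2$-Lipschitz, each wrong label changes the left-hand side by at most $2/n$. Under \eqref{eq:few}, we therefore have $\h J(g_\mu+u)>\h J(g_\mu)$ on the whole sphere $\|u\|_\hh=1/2$. Convexity yields $\|\h g-g_\mu\|_\hh<1/2$, and so $M_{c_*(X)}(\h g(X))>0$ almost surely.
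\end{proof}

The labels may come from any method. If they are assigned by a classifier $\h c$ trained on independent data, then Proposition~\ref{prop:stab} and Chernoff's bound give
$$
 \E\rr(D\h g)-\rr_*\le\P\{r(\h c,c_*)>\mu/32\}+2e^{-n\mu/96},
$$
where $r(c,c_*)=\P\{c(X)\ne c_*(X)\}$. The Hamming distance $r$ thus takes over the role played by the supremum norm in \cite{VMDR}.

\subsection{Main results}

Throughout this subsection we assume (S). We fix an admissible $\mu$, which exists by Lemma~\ref{lem:adm}, and $\de$ as in \eqref{eq:delta}.

\paragraph{Square loss.}
Here $f_\ell=\eta$, and the exponent is fully explicit.

\begin{thm}\label{thm:square}
Let $\ell$ be the square loss and assume (B), which is automatic for a universal kernel. There is $\la_*>0$ such that, for $n\ge(64/\mu)^2$, with probability at least $1-4\exp(-n\de^2\mu/1024)$,
$$
 D\h g_{\la,\mu}=c_*\ \text{ almost surely, for all }\ \frac{256}{n\de^2\mu}\le\la\le\la_* .
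$$
In particular, for any $\la$ in this range, even one chosen from the data,
$$
 \E\rr(D\h g_{\la,\mu})-\rr_*\le4\exp(-n\de^2\mu/1024).
$$
\end{thm}
\begin{proof}
Put $\beta=\de^2\mu/1024$, so that the range starts at $\la_n=1/(4n\beta)$. Let $\mathbf K$ be the Gram matrix and $Q_\la=\mathbf K(\mathbf K+n\la I)^{-1}$. Let $\boldsymbol\eta$ and $\boldsymbol\xi$ be the matrices with rows $\eta(X_i)$ and $Y_i-\eta(X_i)$. The matrix with rows $\h f_\la(X_i)-\eta(X_i)$ is then
$$
 Q_\la\boldsymbol\xi-(I-Q_\la)\boldsymbol\eta .
$$

We start with the second term. By (B) and dominated convergence, there is $f_0\in\hh$ with $\E\exp(4\|f_0(X)-\eta(X)\|^2)\le e^\beta$. By Markov's inequality, $P_n\|f_0-\eta\|^2\le\beta/2$ with probability at least $1-e^{-n\beta}$. Choose $\la_*$ with $\la_*\|f_0\|_\hh^2\le\beta/2$. Now $(I-Q_\la)\boldsymbol\eta$ is the residual of ridge regression on the targets $\eta(X_i)$. Comparing with $f_0$, we get
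$$
 \|(I-Q_\la)\boldsymbol\eta\|_F^2\le nP_n\|f_0-\eta\|^2+n\la\|f_0\|_\hh^2\le n\beta\qquad\text{for all }\la\le\la_*.
$$

For $\la\ge\la_n$, the first term has norm at most $F=\|Q_{\la_n}\boldsymbol\xi\|_F$. Condition on the inputs. The rows of $\boldsymbol\xi$ are independent and centered, with second moments at most $1$. Thus
$$
 \E F^2\le\tr Q_{\la_n}^2\le\frac{\tr\mathbf K}{4n\la_n}\le n\beta .
$$
Moreover, $F$ is a maximum of linear forms $\sum_i\langle A_i,\boldsymbol\xi_i\rangle$ with $\sum_i\|A_i\|^2\le1$. If $F_i$ is the minimum of $F$ over the value of $Y_i$, the maximizing form gives $\sum_i(F-F_i)^2\le4\sigma^2$. By \cite[Theorem 6.7]{BLM}, this implies $\P\{F>\E F+t\}\le e^{-t^2/(8\sigma^2)}$. We take $t=\sigma\sqrt{8n\beta}$.

Since $1\le\sqrt2\sigma$, with probability at least $1-2e^{-n\beta}$ we obtain, for the whole range of $\la$,
$$
 \sum_i\|\h f_\la(X_i)-\eta(X_i)\|^2\le\big(2\sqrt{n\beta}+\sigma\sqrt{8n\beta}\big)^2\le32\sigma^2n\beta .
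$$
By \eqref{eq:eta}, each mislabeled point with $\ga(X_i)\ge\de$ contributes at least $\sigma^2\de^2$ to the sum. So there are at most $n\mu/32$ such points. Outside the event in \eqref{eq:lowgap}, this gives \eqref{eq:few}, and Proposition~\ref{prop:stab} applies. Each of the four exceptional events has probability at most $e^{-n\beta}$.
\end{proof}

\paragraph{Margin losses and other convex losses.}
For a general loss, comparison with zero gives $\la\|\h f_\la\|_\hh^2\le\ell_0$. Hence, for $\la\ge C/n$, the estimator lies in the ball
$$
 \mathcal B=\{f\in\hh:\|f\|_\hh^2\le\ell_0n/C\}.
$$

\begin{lem}\label{lem:ulln}
Let $G_f(x,y)=\Gamma(x,y,f(x))$, where $\Gamma$ is bounded and is $\Lambda$-Lipschitz in its last argument. For $n\ge C$,
$$
 \E\sup_{f\in\mathcal B}((P-P_n)G_f)_+\le\big(\|\Gamma\|_\infty+\Lambda\sqrt{8T\ell_0}\big)/\sqrt C .
$$
\end{lem}
\begin{proof}
We have $\E|(P-P_n)G_0|\le\|\Gamma\|_\infty/\sqrt n$. Symmetrization and the vector contraction inequality \cite[Corollary 4]{Mau} give
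$$
 \E\sup_{f\in\mathcal B}(P-P_n)(G_f-G_0)\le\frac{2\sqrt2\Lambda}n\,\E\sup_{f\in\mathcal B}\sum_{i,k}\eps_{ik}f_k(X_i)\le2\sqrt2\Lambda\sqrt{T\ell_0/C},
$$
where the $\eps_{ik}$ are independent signs and the $f_k$ are the coordinates of $f$.
\end{proof}

\begin{thm}\label{thm:general}
Assume (A) and (C). There are $c,C,\la_*>0$, independent of $n$ and $\la$, such that for $n\ge(64/\mu)^2$, with probability at least $1-4e^{-cn}$,
$$
 D\h g_{\la,\mu}=c_*\ \text{ almost surely, for all }\ C/n\le\la\le\la_* .
$$
In particular, $\E\rr(D\h g_{\la,\mu})-\rr_*\le4e^{-cn}$ in this range.

Suppose in addition that (B) holds and that $\ell(w,y)=\phi(\langle w,y\rangle)$ with $\phi\in C^2$ and $\phi'<0<\phi''$, as for the logistic and exponential losses. Then one can take $c=c_0\de^2\mu$, where $c_0>0$ depends only on $\phi$, $T$ and $\|f_\ell\|_\infty$.
\end{thm}
\begin{proof}
We take $\la_*\le1$, so that $n\ge C$ whenever the range is nonempty. Let $\Phi_L$ be the inner risk of the truncated loss $\ell_L$. For any $f_0\in\hh$, optimality of $\h f_\la$ gives
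\begin{equation}\label{eq:erm}
 P_n\ell_L(\h f_\la)\le P_n\ell(f_0)+\la\|f_0\|_\hh^2 .
\end{equation}

\emph{First claim.} Let $N$ be the set of $x$ such that $0<\rho(y\mid x)<\ell_0/L$ for some $y$. For $x\notin N$ we have $\Phi_L(x,w)\ge\min\{\Phi(x,w),\ell_0\}$. Therefore, for any $\theta>0$ and all $x,w$,
\begin{equation}\label{eq:calib}
 \theta\,\I\{D(w)\ne c_*(x)\}\le\Phi_L(x,w)-\Phi_*(x)+e(x),\qquad e=\theta\,\I\{\Phi_--\Phi_*<\theta\}+(\ell_0+\theta)\I_N .
\end{equation}
Put $\eps=\mu/16$. By (C), we can choose first $\theta$ and then $L$ so that $Pe\le\theta\eps/4$. By (A), we can choose $f_0$ with $\rr_\ell(f_0)-P\Phi_*\le\theta\eps/8$, and then $\la_*$ with $\la_*\|f_0\|_\hh^2\le\theta\eps/8$.

The functions $G_f(x,y)=\ell_L(f(x),y)-\Phi_L(x,f(x))$ have mean zero. By \eqref{eq:erm} and \eqref{eq:calib}, for the whole range of $\la$,
$$
 \theta\,P_n\I\{D\h f_\la\ne c_*\}\le W+\theta\eps/8,\qquad W=\sup_{f\in\mathcal B}(P-P_n)G_f+P_n\big(\ell(f_0)-\Phi_*+e\big).
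$$
For $C$ large, Lemma~\ref{lem:ulln} gives $\E W\le5\theta\eps/8$. Changing one observation moves $W$ by at most $C'/n$, with $C'$ independent of $n$ and $\la$. By the bounded differences inequality, $W\le7\theta\eps/8$ with probability at least $1-\exp(-n\theta^2\eps^2/(8C'^2))$. Then \eqref{eq:few} holds, and Proposition~\ref{prop:stab} applies.

\emph{Second claim.} The constants $p_0,L,V,c_1$ below depend only on $\phi$, $T$ and $\|f_\ell\|_\infty$. The only linear relation among the vertices is $\sum_yy=0$. Stationarity of $f_\ell(x)$ thus makes $\rho(y\mid x)$ proportional to $1/|\phi'(\langle f_\ell(x),y\rangle)|$. Since $1/|\phi'|$ is positive, increasing and $C^1$, we get $\rho(y\mid x)\ge p_0>0$. We also get that $M_{c_*(x)}(f_\ell(x))$ is at least a constant times $\ga(x)$.

Take $L=(\ell_0+1)/p_0$, and set
$$
 Z(x,y,w)=\ell_L(w,y)-\ell(f_\ell(x),y),\qquad \zeta(x,w)=\Phi_L(x,w)-\Phi_*(x).
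$$
The set $\{w:\max_y\ell(w,y)\le L\}$ is convex and compact, and contains $f_\ell(x)$. On this set $\ell$ is Lipschitz and $\Phi(x,\cdot)$ is strongly convex, uniformly in $x$. Outside it, $\zeta\ge1$ and $|Z|\le L$. Consequently,
$$
 Z^2\le V\zeta,\qquad \zeta(x,w)\ge c_1\ga(x)^2\,\I\{D(w)\ne c_*(x)\}.
$$

Put $\tau=c_1\de^2\mu/256$. By (B), choose $f_0$ with $P\exp(\ell(f_0)-\ell(f_\ell))\le e^\tau$, and $\la_*$ with $\la_*\|f_0\|_\hh^2\le\tau$. Write $Z_f,\zeta_f$ for $Z,\zeta$ evaluated at $w=f(x)$. By Markov's inequality and \eqref{eq:erm}, with probability at least $1-e^{-n\tau}$ we have $P_nZ_{\h f_\la}\le3\tau$ for all $\la\le\la_*$.

Now let $G_f=Z_f-\zeta_f/2$. Since $\zeta_f=\E[Z_f\mid X]$, we have $PG_f^2\le PZ_f^2\le2V\,PG_f$. For $C$ large, Lemma~\ref{lem:ulln} allows us to apply Lemma~\ref{lem:ratio} to the functions $G_f/(3L)$, with $b$ equal to the mean and level $\tau/(3L)$. Hence $P_nG_f>-\tau$ on $\mathcal B$, except with probability exponentially small in $n\tau$. It follows that $P_n\zeta_{\h f_\la}\le8\tau$. So at most $n\mu/32$ points with $\ga(X_i)\ge\de$ are mislabeled, and we conclude with \eqref{eq:lowgap} and Proposition~\ref{prop:stab}.
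\end{proof}

In Theorem~\ref{thm:square}, the regularity of $\eta$ enters only through $\la_*$. It determines how large $n$ must be for the range of $\la$ to be nonempty, but it does not affect the exponent. For comparison, under a source condition of order $s\le1/2$, the threshold on $\la$ given in \cite{VMDR} leads to an exponent of order $n\de^{2+1/s}\le n\de^4$. Ours is of order $n\de^2$ once the law of $X$ and the Bayes rule are fixed.

The admissible range need not shrink with the dimension. Let $T=2$, $d\ge2$ and $K(x,x')=e^{-\|x-x'\|^2/2}$. Let $X$ be uniform on $\{\|x\|=1,\ x_1=\pm1/2\}$, with $c_*(x)=\sign(x_1)$ and otherwise arbitrary noise. By symmetry and Jensen's inequality, the function $k=\E[c_*(X)K_X]$ equals $\nu c_*$ on the support, where $\nu\ge\frac12(1-e^{-1/2})e^{-3/4}>1/11$. The optimality condition is solved by $g_\mu=k/(\nu+\mu)$. Hence every $\mu\le1/11$ is admissible, for all $d$.

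\section{Lower bounds}\label{sec:lower}

We examine in turn the exponent, the separation and the refit. The first two rest on Le Cam's two-point method.

\begin{lem}\label{lem:lecam}
Let $P,P'$ be distributions of $(X,Y)$, with Bayes rules $c_*,c_*'$ and affinity $A=\int\sqrt{dP\,dP'}$. Let $q,q'$ be the densities of $X$ with respect to a common measure, multiplied by the respective gaps. For any learning rule, the two expected excess risks sum to at least
$$
 \tfrac12\,\Omega A^{2n},\qquad \Omega=\int_{\{c_*\ne c_*'\}}\min\{q,q'\}.
$$
\end{lem}
\begin{proof}
The two excess risks of any fixed classifier sum to at least $\Omega$. Integrate this inequality against $\min\{dP^n,dP'^n\}$, whose mass is at least $A^{2n}/2$ by the Cauchy--Schwarz inequality.
\end{proof}

\paragraph{The exponent.}
As a function of $\de$ and $\mu$, the exponent in Theorem~\ref{thm:square} can be improved at most by an absolute constant.

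\begin{prop}
Suppose $K_{x_0}$ and $K_{x_1}$ are orthonormal. For all $T\ge2$, $\mu\le1/4$ and $\de\in(0,1]$, there are two distributions with hard margin $\de$, with $\eta\in\hh$ and with $\mu$ admissible, such that every learning rule has expected excess risk at least $\frac12\mu\de\exp(-8n\de^2\mu)$ on one of them.
\end{prop}
\begin{proof}
Put mass $1-2\mu$ on $x_0$, with a fixed label. Put mass $2\mu$ on $x_1$, with two labels of probabilities $(1\pm\de)/2$, and swap these labels to obtain the second distribution. Then $\Omega=2\mu\de$ and $A\ge1-2\mu\de^2\ge e^{-4\mu\de^2}$, so Lemma~\ref{lem:lecam} gives the bound.

It remains to check admissibility. The problem defining $g_\mu$ splits over the two atoms. At an atom of mass $m\ge2\mu$ and class $y$, the solution $w$ lies on the segment from $0$ to its projection on $\{M_y\ge1\}$. This segment has length at most $1/\sigma\le\sqrt2$. Stationarity reads $m\min\{d_y(w),1\}=\mu\|w\|\le\mu(\sqrt2-d_y(w))$, whence $d_y(w)\le\sqrt2/3<1/2$.
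\end{proof}

\paragraph{The separation.}
To prove necessity for a single distribution, we must rule out the method that ignores the data and returns $c_*$. We call a learning rule \emph{equivariant} if translating all the inputs translates the resulting classifier by the same vector.

\begin{thm}\label{thm:iff}
Let $\xx=\R^d$, let $K$ be universal and translation invariant, and let $X$ have a compactly supported Lebesgue density. The following are equivalent.
\begin{enumerate}
\item[(a)] The supports $S_y$ of the Bayes classes are disjoint.
\item[(b)] For the square loss, $\la=n^{-1/2}$ and every sufficiently small $\mu$, the expected excess risk of $D\h g_{\la,\mu}$ decays exponentially in $n$.
\item[(c)] The expected excess risk of some equivariant rule decays exponentially in $n$.
\end{enumerate}
\end{thm}
\begin{proof}
Lemmas~\ref{lem:adm} and~\ref{lem:univ} and Theorem~\ref{thm:square} show that (a) implies (b). The refitted classifier is equivariant, so (b) implies (c).

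Assume (c), with rate $Ce^{-cn}$. By equivariance, the same rate holds for the law of $(X+v,Y)$, for every $v\in\R^d$. Apply Lemma~\ref{lem:lecam} to this law and the original one. Translations are continuous in $L^2$, so there is $r>0$ such that $A^2>e^{-c}$ whenever $\|v\|<r$. Letting $n\to\infty$ gives $\Omega=0$ for all such $v$. Integrating over $v$, we find that $c_*(x)=c_*(x')$ for Lebesgue almost every pair with $\|x-x'\|<r$ and $q(x)q(x')>0$. Since $X$ has a density and $q(X)>0$ almost surely, the sets $S_y$ are at distance at least $r$ from each other.
\end{proof}

\paragraph{The refit.}
Finally, we show that our theorems are false for $D\h f_\la$ itself. Let $T=2$, $\xx=\R^2$, $K(x,x')=e^{-\|x-x'\|^2/2}$, and $\ell(w,y)=\phi(wy)$ with $\phi\ge0$ convex. For $u\in[-1,1]$, put
$$
 \phi_u(t)=\tfrac{1+u}2\phi(t)+\tfrac{1-u}2\phi(-t).
$$

\begin{thm}\label{thm:counter}
Let $\de\in(0,1)$ be such that $\phi_\de$ has a unique minimizer $a$, and $a>0$. There is a compactly supported distribution with $\eta=\de c_*$, whose Bayes classes are separated by a strip, such that for infinitely many $n$
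$$
 \P\Big\{\inf_{\la>0}\rr(D\h f_\la)-\rr_*\ge\frac\de{16n}\Big\}\ge\frac14 .
$$
\end{thm}

The hypothesis holds for every $\de\in(0,1)$ for the square, logistic, exponential and hinge losses. So an arbitrarily small constant flip probability defeats even the best choice of $\la$. On the same distribution, the refit converges exponentially by Lemma~\ref{lem:univ} and Theorem~\ref{thm:general}.

\begin{proof}
Comparing the values of the convex function $\phi_u$ at $a$, $a\pm e$ and $a/2$ gives two facts.
\begin{itemize}
\item[(F1)] For each $e>0$ there is $b>0$ such that, if $|u-\de|\le b$, then $\phi_u$ attains its minimum, and $\phi_u(t)\le\min\phi_u+b$ implies $|t-a|\le e$. The same holds around $-\de$ and $-a$.
\item[(F2)] There is $s>0$ such that, if $|u-\de|\le s$, all subgradients of $\phi_u$ on $(-\infty,a/2]$ are at most $-s$.
\end{itemize}
We also use that the elements of $\hh$ are real analytic and $\|f\|_\hh$-Lipschitz, and that $\hh$ contains $e^{-\|x\|^2/2}p(x)$ for every polynomial $p$ \cite[Section 4.4]{SC}.

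\emph{Step 1: the support.} Let $\Gamma_k=\{\|x\|=r_k\}$, with $r_0=0$ and $r_k=1+1/k$ for $k\ge1$. We construct finite sets $A_k\subset\Gamma_k\cap\{x_1\ge0\}$, of class $+1$, and points $z_k$, of class $-1$.

Given these for $j<k$, choose $f_k\in\hh$ equal to $a$ on $\Gamma_k\cup\Gamma_{k+1}$ and to $ac_*$ on the points already constructed. To do so, take
$$
 p(x)=p_1(\|x\|^2)+(\|x\|^2-r_k^2)(\|x\|^2-r_{k+1}^2)\,p_2(x),
$$
where $p_1$ sets the values on $\Gamma_k\cup\Gamma_{k+1}$, and $p_2$ interpolates at the earlier points, none of which lies there. Put $R_k=\|f_k\|_\hh+2$. We then choose $A_k$, $z_k$ and $e_k>0$ so that
\begin{equation}\label{eq:rigid}
 \|f\|_\hh\le R_k\ \text{ and }\ \max_{A_k}|f-a|\le e_k\quad\Longrightarrow\quad f(z_k)>0 .
\end{equation}
For $k=0$, take $A_0=\{0\}$, $e_0=a/2$ and $z_0=(-t_0,0)$ with $0<t_0<\min\{1,a/(2R_0)\}$. For $k\ge1$, take $z_k=(-r_k,0)$, and let $A_k$ consist of the first $m$ terms of a dense sequence in the half circle, with $e_k=1/m$. If \eqref{eq:rigid} failed for all $m$, a weak limit would equal $a$ on the half circle and be nonpositive at $z_k$. This contradicts analyticity along $\Gamma_k$.

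The two classes are separated by the strip $-t_0<x_1<0$. Moreover, $f_k=ac_*$ on the finite set
$$
 F_k=A_0\cup\dots\cup A_{k+1}\cup\{z_j:j<k\}.
$$

\emph{Step 2: the masses.} Spread mass $w_1$ uniformly on $A_1$. For $k\ge2$, spread $w_k/2$ uniformly on $A_k$ and put $w_k/2$ on $z_{k-2}$. The rest goes to the origin. We require $w_1\le1/4$ and $w_{k+1}\le w_k/2$. Then the origin has mass at least $1/2$, and the mass outside $F_k$ is at most $2w_{k+2}$. Let $b_k$ correspond to $e_k$ in (F1), and put
$$
 L_k=\max_{|t|\le R_k}\phi(t),\qquad \la_0=\frac{b_0}{4R_0^2},\qquad \la_k=\frac{b_kw_k}{4|A_k|R_k^2}\quad(k\ge1).
$$
Let $\Lambda$ bound the subgradients of $\phi$ on $\{|t|\le\sqrt{\phi(0)/\la_0}\}$. Choose $w_1$ with $6\Lambda w_1<\kappa$, where $\kappa=\min\{s/8,a\la_0/2\}$.

Write $\h w_x$ and $\h u_x$ for the sample frequency of $x$ and the mean label at $x$. For $N\ge0$, let $E_N$ be the event that every $x\in F_N$ has $\h w_x$ within a factor $2$ of its mass and $|\h u_x-\de c_*(x)|\le\theta_N$. Here $0<\theta_N\le\min\{s,b_0,\dots,b_N\}$ is so small that the following holds on $E_N$: for each $k\le N$ there is $\tilde f_k$, with $\|\tilde f_k-f_k\|_\hh\le1$, whose value at each $x\in F_k$ minimizes $\phi_{\h u_x}$. This is possible by (F1), because interpolation on a finite set is a bounded linear operation.

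Given $w_1,\dots,w_{N+1}$, choose $w_{N+2}$ so small that $4L_Nw_{N+2}\le\la_{N+1}$ and that $\P\{E_N\}\ge3/4$ at sample size $n=\lfloor1/(4w_{N+2})\rfloor$. The law of large numbers allows this whatever the later masses are. At this sample size, all inputs fall in $F_N$ with probability at least $1/2$. We work on the intersection of the two events, which has probability at least $1/4$. It suffices to show that, for every $\la$, $\h f_\la(z_k)>0$ for some $k\le N$. Indeed, the excess risk is then at least $\de w_{N+2}/2\ge\de/(16n)$.

\emph{Step 3: $\la\le\la_0$.} Let $k\le N$ be the largest index with $\la\le\la_k$. Up to an additive constant, the empirical risk is
$$
 \mathcal E(f)=\sum_{x\in F_N}\h w_x\big(\phi_{\h u_x}(f(x))-\min\phi_{\h u_x}\big).
$$
If $k=N$, then $\mathcal E(\tilde f_k)=0$. Otherwise $\mathcal E(\tilde f_k)\le4L_kw_{k+2}\le\la_{k+1}<\la$. In both cases,
$$
 \mathcal E(\h f_\la)+\la\|\h f_\la\|_\hh^2\le\la+\la(R_k-1)^2\le\la R_k^2 .
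$$
Thus $\|\h f_\la\|_\hh\le R_k$, and for $x\in A_k$ we have $\phi_{\h u_x}(\h f_\la(x))-\min\phi_{\h u_x}\le\la_kR_k^2/\h w_x\le b_k$. By (F1) and \eqref{eq:rigid}, $\h f_\la(z_k)>0$.

\emph{Step 4: $\la>\la_0$.} Now $\|\h f_\la\|_\hh^2\le\phi(0)/\la_0$. Optimality gives $2\la\h f_\la=-\sum_x\h w_xs_xK_x$, where $s_x$ is a subgradient of $\phi_{\h u_x}$ at $\h f_\la(x)$. Isolating the origin, we write $\h f_\la=\alpha K_0+v$ with $\|v\|_\hh\le2\Lambda w_1/\la$. If $\h f_\la(0)\le a/2$, then (F2) gives $\alpha\ge s/(8\la)$. Otherwise $\alpha\ge a/2-\|v\|_\hh$. In both cases $\alpha\ge\kappa/\la-\|v\|_\hh>0$. Since $K(0,z_0)>1/2$,
\[
 \h f_\la(z_0)\ge\frac\alpha2-\|v\|_\hh\ge\frac{\kappa-6\Lambda w_1}{2\la}>0 . \qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:conclusions}

After one convex refit, exponential rates in multiclass learning follow from separation of the Bayes classes alone, for universal kernels and calibrated losses. The hard margin and the uniform estimates of \cite{VMDR} can be dropped, and the regularization of the first fit disappears from the exponent. The extra step cannot be skipped, and its parameter $\mu$ enters the exponent in the way the lower bound requires.

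Some questions remain. We do not quantify $\la_*$, and hence the sample size at which the exponential regime begins, since this needs assumptions on the noise. For general calibrated losses we prove that the exponent is positive and free of $\la$, but not that it has order $\de^2\mu$. It would also be interesting to know whether Proposition~\ref{prop:stab} has an analogue when the refit is a neural network.

\end{document}
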